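# Coarse Thresholds Beat Exact Ones: The Long-Run Delay of Adaptive Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines the long-run communication delay of AdaSparse, a rule that adapts gradient sparsification to a time-varying channel, and of its approximation LC-AdaSparse, which searches only $B$ thresholds. The approximation error in a single iteration vanishes as $B$ grows, but each threshold also changes the error vector that later iterations inherit. We account for this feedback when Gaussian noise dominates the gradients, and we obtain upper and lower bounds on the delay that match up to logarithmic factors. In the long run, the ranking of the two algorithms is reversed. With constant $B$, LC-AdaSparse is within logarithmic factors of the best threshold policy, even one that knows the entire channel in advance. Exact AdaSparse can be polynomially worse. For uniformly distributed per-coordinate delays, the ratio to the optimum is $\tilde\Theta(\min\{B,H^{1/2},n^{1/3}\})$, where $n$ is the dimension and $H$ is the mean squared threshold in units of the noise variance. In high dimension, if the data rate has finite variance, exact AdaSparse gains at most logarithmic factors over a fixed threshold.

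**Keywords:** Distributed Learning, Sparsification, Error Feedback, Delay

## 1 Introduction

In threshold sparsification with error feedback, a device transmits the gradient entries that exceed a threshold and stores the others for later [9, 10]. When the channel varies, the device can use its threshold to move traffic into iterations in which transmission is fast. Moradi Kalarde et al. [8] formalize this as minimizing the total delay subject to a budget on the mean squared threshold. Their algorithm, AdaSparse, solves a per-slot problem exactly. Their low-complexity variant, LC-AdaSparse, solves it on a grid of $B$ points, with an $O(1/B)$ gap in the per-slot objective.

As [8] observes, the delay in one iteration depends on all earlier thresholds. Its regret bound compares AdaSparse with a per-iteration optimum evaluated on the vectors that AdaSparse itself has produced. Its bound for LC-AdaSparse concerns a single slot. Neither says how the delay compares with that of another policy run from the start. We therefore ask: *does solving the per-slot problem more accurately reduce the long-run delay?*

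We show that it can increase the delay by a polynomial factor. The intuition is as follows. The per-slot objective rewards any decrease in the largest stored entry. Noise keeps pushing a thin layer of entries outward, and the exact minimizer pays to remove this layer again and again, even when the channel is slow. A coarse grid forbids shallow cuts, so the device waits for a fast channel and then cuts deeply.

This paper makes the following contributions:

- We give one formula for the delay of both algorithms, tight up to logarithmic factors, for every $B$ and every channel law with a doubling quantile function (Theorem 1). It applies to the algorithms as defined in [8], including their virtual queues.
- We show that LC-AdaSparse is within a factor $\tilde O(B)$ of the optimal threshold policy and retains the $O(1/\sqrt T)$ convergence rate (Corollary 1). To our knowledge, this is the first long-run guarantee for that algorithm.
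- For the Beta$(\alpha,\alpha)$ delays used in [8], we find the exponents of the ratio to the optimum, which change form at $\alpha=2$ (Corollary 2).

Table 1 shows the result for uniform delays.

**Table 1:** Delay per iteration, up to logarithmic factors, for uniform per-coordinate delays, $n\ge H^{3/2}$, and $B\le\sqrt H$.

| Fixed threshold | AdaSparse | LC-AdaSparse | Optimum |
|---|---|---|---|
| $n/H$ | $n/H^{3/2}$ | $Bn/H^2$ | $n/H^2$ |

## 2 Related Work

### 2.1 Fixed Sparsification

Analyses of error feedback mostly bound the convergence rate for a given compressor [10, 11]. Sahu et al. [9] show that a fixed threshold minimizes the total compression error when the sequence of vectors to be compressed is held fixed. Here that sequence responds to the thresholds.

### 2.2 Adaptive Sparsification

Han et al. [6] tune the sparsity of Top-$k$ by online learning. The closest work is [8], from which we take the problem, both algorithms, and the convergence bound (2). The difference between its benchmark and ours is analogous to that between ordinary regret and policy regret [1].

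### 2.3 Sampling and Scheduling

Threshold sampling of a diffusion is classical [2], as is buffering data until a fading channel improves [4]. Usami [12] studies the trade-off between tracking error and resets at a fixed reset cost. In our problem, $n$ random walks are coupled through their largest magnitude, somewhat as in the Brownian bees model [3]. Lemma 2 adapts the known fact that a Brownian path has variation of order $1/h$ per unit time at resolution $h$ [7].

## 3 Preliminaries

### 3.1 Distributed Learning System Model

There are $M$ devices, and the goal is to minimize $f=\frac1M\sum_m f_m$ over $\mathbb R^n$. In iteration (or *slot*) $t\in\{0,\dots,T-1\}$, device $m$ computes $\mathbf g_{m,t}=\nabla f_m(\mathbf w_t)+\mathbf z_{m,t}$ and forms $\hat{\mathbf g}_{m,t}=\mathbf e_{m,t}+\mathbf g_{m,t}$, where $\mathbf e_{m,0}=\mathbf 0$. It transmits $\tilde{\mathbf g}_{m,t}$, which keeps the entries of $\hat{\mathbf g}_{m,t}$ of magnitude greater than $\lambda_{m,t}$. Then

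$$\mathbf e_{m,t+1}=\hat{\mathbf g}_{m,t}-\tilde{\mathbf g}_{m,t},\qquad \mathbf w_{t+1}=\mathbf w_t-\frac{\gamma}{M}\sum_m\tilde{\mathbf g}_{m,t}.\tag{1}$$

We make the following assumptions.

**A1. Smoothness:** Each $\nabla f_m$ is $L$-Lipschitz, and $f$ has a minimum $f^\star$.

**A2. Similarity:** $\frac1M\sum_m\|\nabla f_m-\nabla f\|^2\le C\|\nabla f\|^2$ for some $C$. This includes i.i.d. data.

**A3. Gaussian noise:** The $\mathbf z_{m,t}$ are independent $\mathcal N(\mathbf 0,\mathbf I_n)$ vectors. The unit variance is a choice of scale.

If $\gamma\le1/(2L)$ and the thresholds do not depend on future noise, then [8, Proposition 1] gives

$$\frac1T\sum_t\mathbb E\|\nabla f(\mathbf w_t)\|^2\le\frac{4(f(\mathbf w_0)-f^\star)}{\gamma T}+\frac{2\gamma Ln}{M}+\frac{2nL^2\gamma^2}{MT}\sum_{m,t}\mathbb E\lambda_{m,t}^2.\tag{2}$$

### 3.2 Communication Model

Device $m$ incurs the delay $\tau_{m,t}=d_{m,t}\|\tilde{\mathbf g}_{m,t}\|_0$. We call the per-coordinate delay $d_{m,t}$ the *price*.

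**A4. Prices:** $d_{m,t}=Q(p_{m,t})$, where the $p_{m,t}$ are i.i.d. uniform on $(0,1]$ and independent of the noise. The quantile function $Q$ is nondecreasing, $Q(1)=1$, and there is $\nu\ge0$ such that $Q(2p)\le2^\nu Q(p)$ for $p\le 1/2$.

It follows that $Q(ap)\le(2a)^\nu Q(p)$ for $1\le a\le1/p$, and that $Q(p)\ge(p/2)^\nu$. The Beta$(\alpha,\alpha)$ law has $Q(p)=\Theta(p^{1/\alpha})$ and satisfies A4.

## 4 Framework for Comparing Threshold Rules

### 4.1 Benchmark and Algorithms

Our benchmark is problem (20) of [8], taken in expectation:

$$\tau^\star=\inf\ \frac1{MT}\sum_{m,t}\mathbb E\tau_{m,t}\quad\text{s.t.}\quad\frac1{MT}\sum_{m,t}\mathbb E\lambda_{m,t}^2\le\epsilon.\tag{3}$$

Each policy in (3) generates its own trajectory. It may use all past, present, and future prices, and the past and present gradients of all devices.

We now fix a device and drop its index. Write $R_t=\|\hat{\mathbf g}_t\|_\infty$, $k_t(\lambda)=\#\{i:|\hat g_t^i|>\lambda\}$, $k_t=k_t(\lambda_t)$, and $\bar\tau=\frac1T\sum_t\mathbb E\tau_t$. Both algorithms of [8] keep a virtual queue $q_{t+1}=(q_t+\lambda_t^2-\epsilon)^+$ with $q_0=0$. Given a parameter $V>0$, they choose $\lambda_t$ to minimize

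$$d_tk_t(\lambda)+\phi_t(\lambda),\qquad \phi_t(\lambda)=\kappa_t\lambda^2+\frac{\lambda^4}{2V},\qquad \kappa_t=\frac{q_t}{V}.\tag{4}$$

LC-AdaSparse minimizes over $\{iR_t/B:1\le i\le B\}$, where $B\ge2$. AdaSparse minimizes over $[0,R_t]$, and we denote it by $B=\infty$.

Let $x_t=R_t^2-\lambda_t^2$. Comparison with the candidate $R_t$, which sends nothing, gives

$$\tau_t\le(\kappa_t+R_t^2/V)\,x_t.\tag{5}$$

The smallest candidate is at most $R_t/2$. If it is not chosen, then it is at most $\lambda_t/2$, so its penalty is at most $\phi_t(\lambda_t)/4$. Therefore,

$$\lambda_t\le R_t/2\quad\text{or}\quad\phi_t(\lambda_t)\le2nd_t.\tag{6}$$

### 4.2 Characteristic Scales

Fix an integer $H\ge3$, which will be the order of the mean squared threshold. For integers $1\le s\le H$, define

$$\Psi(s)=\min_{r\in\{s,\dots,H\}}\sqrt r\,Q(1/r).$$

Let $s_0$ be the smallest such $s$ that satisfies

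$$s\ge H/B^2\quad\text{and}\quad n\sqrt s\,\Psi(s)\ge HQ(1/s).\tag{7}$$

Both conditions hold at $s=H$. Informally, $\sqrt{s_0}$ is the depth of the shallowest cut that matters: it must span a grid cell and contain an entry. Set

$$\kappa_0=\frac{n\Psi(s_0)}{H^{3/2}},\qquad D=\kappa_0\sqrt{\frac H{s_0}}=\frac nH\min_{s_0\le r\le H}\sqrt{\frac r{s_0}}\,Q(1/r).\tag{8}$$

From here on, $\kappa_0$ always denotes this constant. The second condition in (7) becomes

$$\kappa_0\sqrt{Hs_0}\ge Q(1/s_0).\tag{9}$$

Let $\ell=\lceil C_0\ln(nH)\rceil$ and $U=\lceil(2H)^{\nu+2}\rceil$. By A4, we have $\kappa_0\ge4n/U$ and $D\ge nQ(1/H)/H\ge n/U$.

We write $X\lesssim Y$ if $X\le\ell^cY$ for an exponent $c$ that depends only on $\nu$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. We work under the conditions

$$H\ge\ell^{C_1},\qquad T,V\ge(nH)^{C_1},\qquad\frac1T\sum_t\mathbb E\|\nabla f_m(\mathbf w_t)\|_\infty^2\le(nH)^{-C_1}.\tag{10}$$

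Here $C_0$, and then $C_1$, are sufficiently large constants that depend only on $\nu$. The exponents $c$ do not depend on them. Corollary 1 derives the last condition in (10) from A1–A3.

Finally, the parameters of the algorithm are tied to $H$ by

$$H\le\max\{\epsilon,\ V\kappa_0/T\}\le2H.\tag{11}$$

Thus the level of the thresholds may be set by the budget $\epsilon$ or, as in the experiments of [8], by tuning $V$.

## 5 Dynamics of the Error Vector

Throughout Sections 5 and 6.1, the device runs (4), and (10) and (11) hold. All intervals are sets of consecutive slots.

### 5.1 Typical Slots

Define $\xi_{-1}=0$ and $\xi_t=\frac12\xi_{t-1}+\frac12(\|\mathbf g_t\|_\infty^2-\ell)^+$. With $\lambda_{-1}=0$, we have $R_t\le\lambda_{t-1}+\|\mathbf g_t\|_\infty$. The first alternative in (6) therefore implies $\lambda_t^2\le\frac12\lambda_{t-1}^2+\frac12\|\mathbf g_t\|_\infty^2$. The second implies $\lambda_t^2\le2\sqrt{nV}$, and also $\lambda_t^2\le U/2$ if $\kappa_t\ge\kappa_0$. By induction,

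$$\lambda_t^2\le2\sqrt{nV}+\xi_t,\tag{12}$$

$$\lambda_t^2\le U/2+\xi_t+2^{1-(t-t_0)}\sqrt{nV}\quad\text{if }\kappa_j\ge\kappa_0\text{ for all }j\in(t_0,t].\tag{13}$$

Let $I_t=(t-U,t]$. We call $t$ *typical* if $t\ge U$, if $\xi_j\le1$ on $I_t$, and if every interval $J=(j,j+s]\subseteq I_t$ has the following properties.

- **G1.** $\|\sum_{j'\in J}\mathbf g_{j'}\|_\infty\le\sqrt{\ell s}$.
- **G2.** If $s\ge\ell$, then for every coordinate $i$ there is an interval $J'\subseteq J$ with $|\sum_{j'\in J'}g^i_{j'}|>\sqrt{s/\ell}$.
- **G3.** Let $\mathbf v=\mathbf e_{j+1}+\sum_{j'\in J}\mathbf g_{j'}$, $F(a)=\#\{i:|v^i|>a\}$, and $h=\sqrt{s/\ell}$. Then $F(a-h)\le\ell(F(a)+\ell)$ for all $a\ge0$.
- **G4.** For every positive integer $r\le U$, at most $\ell(1+s/r)$ slots of $J$ have $p\le1/r$. If $s\ge\ell r$, then $J$ contains a window of $r$ consecutive slots, all with $p\ge1/(4r)$, the last of which has $p\le1/r$.

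**Lemma 1.** *Let $b_t=\xi_t+U\cdot\mathbf 1\{t\text{ is not typical}\}$. Then $\frac1T\sum_t\mathbb Eb_t\le1/U$. Moreover, for arbitrary thresholds under which (10) holds, the expected fraction of slots $t$ such that $t<U$, or G1 or G2 fails in $I_t$, is at most $U^{-2}$.*

*Proof.* We have

$$\frac1T\sum_t\mathbb E\xi_t\le\frac1T\sum_t\mathbb E(\|\mathbf g_t\|_\infty^2-\ell)^+\le2(nH)^{-C_1}+8ne^{-\ell/4}.$$

By Markov's inequality, the condition on $\xi$ fails for an expected fraction of slots at most $U$ times this quantity. Likewise, the bound

$$\sum_{j\in I_t}\|\nabla f_m(\mathbf w_j)\|_\infty\le1/\ell\tag{14}$$

fails for an expected fraction at most $\ell U(nH)^{-C_1/2}$. We show that, for each $J$ and $r$, G1–G4 follow from (14) outside an event of probability $O(ne^{-c\ell})$, with $c>0$ absolute. A union bound and the choice of $C_0$ and $C_1$ then prove the lemma.

G1 follows from the Gaussian tail bound. For G2, take $\ell$ disjoint pieces of $J$ of length $\lfloor s/\ell\rfloor$. Independently, on each piece, the noise sum in coordinate $i$ exceeds $2\sqrt{s/\ell}$ with probability at least an absolute constant. These two events involve only the noise, so they apply to arbitrary thresholds.

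The first part of G4 is a Chernoff bound. For the second, take $\lfloor\ell/2\rfloor$ disjoint pieces of length $2r$. With probability at least $1/2$, all slots of a piece have $p\ge1/(4r)$. Given this, its second half has a slot with $p\le1/r$ with probability at least $1-e^{-3/4}$.

For G3, condition on $\mathbf e_{j+1}$ and let $\tilde{\mathbf v}=\mathbf e_{j+1}+\sum_{j'\in J}\mathbf z_{j'}$. Its entries are independent Gaussians of variance $s$. Define $\tilde F$ from $\tilde{\mathbf v}$ as $F$ is defined from $\mathbf v$, and let $G(a)=\mathbb E\tilde F(a)$. Apply Chernoff bounds [5] at the $n$ points where $G$ equals $1,\dots,n$, and use monotonicity between them. With probability at least $1-2ne^{-\ell}$,

$$G(a)/2-2\ell\le\tilde F(a)\le2G(a)+2\ell\quad\text{for all }a.$$

The standard Gaussian tail $\bar\Phi$ has hazard rate at most $y^++1$ at $y$. Treating $y\le\sqrt\ell$ and $y>\sqrt\ell$ separately gives $\bar\Phi(y-3/\sqrt\ell)\le e^6\bar\Phi(y)+e^{-\ell/8}$. Hence $G(a-2h)\le e^6G(a+h)+1$ for $a\ge0$. By (14), $\|\mathbf v-\tilde{\mathbf v}\|_\infty\le h$, so

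$$F(a-h)\le\tilde F(a-2h)\le4e^6\big(\tilde F(a+h)+2\ell\big)+2+2\ell\le\ell(F(a)+\ell).\qquad\square$$

Let $t$ be typical. A transmitted entry restarts from zero, so G1 gives

$$R_{j'}\le\lambda_j+\sqrt{\ell(j'-j)}\quad\text{for }j<j'\text{ in }I_t.\tag{15}$$

Also, $|\kappa_{j+1}-\kappa_j|\le(\lambda_j^2+\epsilon)/V$. By (10), (12), and (15), every slot $j\in I_t$ other than the first satisfies

$$|\kappa_j-\kappa_t|+R_j^2/V\le\kappa_0/H.\tag{16}$$

The remaining lemmas of this section are deterministic statements about $I_t$.

### 5.2 Upper Bound on Delay in a Block

**Lemma 2.** *Let $t$ be typical and $J=(t-N,t]$, where $H\le N\lesssim H$. Suppose that $R_j\le\rho$ on $J$ and that $\bar\kappa:=\kappa_t+\kappa_0/H\lesssim\kappa_0$. Then, for every integer $1\le s\le H$,*

$$\sum_{j\in J:\ p_j\le1/s}\tau_j\lesssim\bar\kappa\,(H+\rho^2)\sqrt{\frac{H}{\max\{s,s_0\}}}.\tag{17}$$

*Proof.* By (5) and (16), $\tau_j\le\bar\kappa x_j$. For $S\subseteq J$, let $X(S)=\sum_{j\in S}x_j$. If $j<j'$ are consecutive elements of $S$, then (15) gives $R_{j'}^2-\lambda_j^2\le2R_{j'}\sqrt{\ell(j'-j)}$. Summing and applying the Cauchy–Schwarz inequality yields

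$$X(S)\le\rho^2+2\Big(\ell N\sum_{j\in S}R_j^2\Big)^{1/2}.\tag{18}$$

For $S=\{j\in J:p_j\le1/s\}$, G4 gives $|S|\lesssim H/s$, so $X(S)\lesssim\rho^2+\rho H/\sqrt s$. This proves (17) for $s\ge s_0$.

It remains to treat the set $S$ of slots with $k_j\ge1$ and $p_j>1/s_0$, when $s_0\ge2$. If $R_j^2\le\beta x_j$ on $S$, then (18) implies

$$X(S)\le2\rho^2+4\ell N\beta.\tag{19}$$

One of the conditions in (7) fails at $s_0-1$, so there are two cases.

*(i) The first condition fails.* Then $B\le\sqrt{2H/s_0}$. A transmitting slot has $\lambda_j\le(1-1/B)R_j$, so we may take $\beta=B$.

*(ii) The second condition fails.* We have $\Psi(s_0-1)\ge\Psi(s_0)/\sqrt2$ and $Q(1/(s_0-1))\le2^\nu Q(1/s_0)$. Hence $Q(1/s_0)\ge2^{-\nu-1}\kappa_0\sqrt{Hs_0}$. On $S$ we have $\bar\kappa x_j\ge d_j\ge Q(1/s_0)$, so $x_j\gtrsim\sqrt{Hs_0}$. We may therefore take $\beta\lesssim\rho^2/\sqrt{Hs_0}$.

In both cases, (19) gives $X(S)\lesssim(H+\rho^2)\sqrt{H/s_0}$. $\square$

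### 5.3 Lower Bound on Delay in a Block

The next lemma is the source of the loss from a fine grid. A threshold is optimal only if many entries lie just below it. Noise smooths the distribution of the entries, so a comparable number must have crossed it.

**Lemma 3.** *Let $t$ be typical, and let $J\subseteq I_t$ be an interval on which $\lambda_j\ge\underline\lambda$, $R_j\le\bar R$, and $\kappa_j\ge\underline\kappa$. Suppose that a positive integer $s$ satisfies*

$$\text{(a) }\ell s\le\min\{|J|,\underline\lambda^2/4\},\qquad\text{(b) }s\ge\ell\bar R^2/B^2,\qquad\text{(c) }\underline\kappa\,\underline\lambda\sqrt s\ge\ell^3Q(1/s).$$

*Then*

$$\sum_{j\in J}k_j\ge\frac{|J|\,\underline\kappa\,\underline\lambda}{\ell^3\sqrt s\,Q(1/s)},\qquad\sum_{j\in J}\tau_j\ge\frac{|J|\,\underline\kappa\,\underline\lambda}{\ell^3\sqrt s}.\tag{20}$$

*Proof.* By (a) and G4, $J$ contains at least $|J|/(2\ell s)$ disjoint windows $(j-s,j]$ in which all prices are at least $4^{-\nu}Q(1/s)$ and $d_j\le Q(1/s)$. Fix one, and let $\mathbf v$, $F$, and $h$ be as in G3 for this window.

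By (b), the grid spacing in slot $j$ is at most $h$. Hence some candidate $\lambda'$ lies in $[\lambda_j-h,\lambda_j-h/2]$. By (a), $\lambda'\ge\sqrt{\ell s}$. The optimality of $\lambda_j$ gives

$$d_jk_j(\lambda')\ge\phi_j(\lambda_j)-\phi_j(\lambda')\ge\underline\kappa\,\underline\lambda\,h/2.$$

By G1, an entry transmitted earlier in the window has magnitude at most $\sqrt{\ell s}$ in slot $j$. Every entry counted by $k_j(\lambda')$ therefore equals the corresponding entry of $\mathbf v$, so $F(\lambda_j-h)\ge k_j(\lambda')$. By G3 and (c),

$$F(\lambda_j)\ge\frac{\underline\kappa\,\underline\lambda\sqrt s}{2\ell^{3/2}Q(1/s)}-\ell\ge\frac{\underline\kappa\,\underline\lambda\sqrt s}{4\ell^{3/2}Q(1/s)}.$$

Every coordinate with $|v^i|>\lambda_j$ is transmitted in the window, at the latest in slot $j$. Summing over the windows and using $\sqrt\ell\ge8\cdot4^\nu$ proves (20). $\square$

### 5.4 Upper Bound on Thresholds

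**Lemma 4.** *There is $\kappa_+\ge\kappa_0$, with $\kappa_+\approx\kappa_0$, such that the following holds. If $t$ is typical, $\kappa_j\ge\kappa_+$ on $I_t$, and the first threshold in $I_t$ is at most $\sqrt U$, then $\lambda_t^2\le H/2$.*

*Proof.* Let $\kappa_+=\ell^c\kappa_0$ with $c$ sufficiently large. Suppose that $\rho\ge\sqrt H/2$, that $\lambda_u\le\rho$ for some $u\in I_t$, and that $J=(u,u+\lfloor\rho^2/(16\ell)\rfloor]\subseteq I_t$. We claim that $\lambda_j\le2\rho/3$ for some $j\in J$.

Assume otherwise. By (15), $R_j\le5\rho/4$ on $J$. By G1, an entry transmitted in $J$ has magnitude at most $\rho/4$ for the rest of $J$, so $\sum_{j\in J}k_j\le n$.

Let $r$ attain the minimum in $\Psi(s_0)$, and set $s=\lceil4\ell r\rho^2/H\rceil\ge r$. Take $\underline\lambda=2\rho/3$, $\bar R=5\rho/4$, and $\underline\kappa=\kappa_+$ in Lemma 3. Condition (b) holds because $r\ge H/B^2$, and (c) follows from (9).

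If $\ell s\le|J|$, then (a) also holds, and

$$\sum_{j\in J}k_j\gtrsim\frac{\kappa_+\rho^2\sqrt H}{\sqrt r\,Q(1/r)}=n\,\frac{\kappa_+}{\kappa_0}\,\frac{\rho^2}{H}.$$

For large $c$, this contradicts $\sum_{j\in J}k_j\le n$.

If $\ell s>|J|$, then $r\gtrsim H$, so $nQ(1/H)\lesssim\kappa_0H$. By G4, some $j\in J$ has $p_j\le1/\lfloor|J|/\ell\rfloor$, and hence $d_j\lesssim Q(1/H)$. Since $\lambda_j>2\rho/3>R_j/2$, (6) gives $\kappa_+\lambda_j^2\le2nd_j\lesssim\kappa_0H$. For large $c$, this contradicts $\lambda_j^2>H/9$. The claim follows.

Apply the claim at the levels $\rho=(3/2)^i\sqrt H/2$, descending from the first level that is at least $\sqrt U$. The lengths of the intervals form a geometric series with sum less than $U/2$. Thus some threshold in $I_t$ is at most $\sqrt H/2$. Let $u$ be the last such slot. The claim implies $t-u<H/(64\ell)$, and (15) gives $\lambda_t\le5\sqrt H/8$. $\square$

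## 6 Theoretical Performance Analysis

### 6.1 Upper Bound on the Virtual Queue

**Lemma 5.** *The expected fraction of slots with $q_t>3V\kappa_+$ is at most $1/U$. Moreover,*

$$\frac1T\sum_t\mathbb E\lambda_t^2\le\epsilon+\frac{3V\kappa_+}{T}+\frac1U\lesssim H.\tag{21}$$

*Proof.* Suppose that $q_t>V\kappa_+$, and let $t_0<t$ be the last index with $q_{t_0}\le V\kappa_+$. The queue is positive on $(t_0,t]$, so $q_t=q_{t_0}+\sum_{j=t_0}^{t-1}(\lambda_j^2-\epsilon)$.

If $j\in[t_0,t)$ is typical and $j\ge t_0+U+\log_2(nV)$, then (13) and Lemma 4 give $\lambda_j^2\le H/2$. We bound all other terms by (13). By (10), $4\sqrt{nV}+U(U+\log_2(nV)+1)\le V\kappa_+$. Therefore,

$$q_t\le2V\kappa_++\Big(\frac H2-\epsilon\Big)(t-t_0)+\sum_{j=t_0}^{t-1}b_j\le3V\kappa_+-\frac H2(t-t_0)+\sum_{j=t_0}^{t-1}b_j.\tag{22}$$

The second inequality holds because, by (11), either $\epsilon\ge H$ or $TH\le V\kappa_0$.

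If $q_t>3V\kappa_+$, then (22) gives $t-t_0\le\frac2H\sum_{j=t_0}^{t-1}b_j$. For each $t_0$, take the last such $t$. The resulting intervals are disjoint, so at most $\frac2H\sum_jb_j$ slots have $q_t>3V\kappa_+$. Lemma 1 proves the first statement. For (21), combine $\sum_t\lambda_t^2\le\epsilon T+q_T$ with $q_T\le3V\kappa_++\sum_jb_j$. $\square$

### 6.2 Delay Bound for Arbitrary Thresholds

**Proposition 1.** *Let the thresholds be arbitrary, possibly depending on all prices and all noise. Suppose that (10) holds and that $\frac1T\sum_t\mathbb E\lambda_t^2\le\bar H$, where $H\le\bar H\lesssim H$. Then $\bar\tau\gtrsim nQ(1/H)/H$.*

*Proof.* Let $N=\lceil\ell^4\bar H\rceil$, so that $N\approx H$ and $3N<U$. Call $t\ge U$ *light* if G1 and G2 hold in $I_t$ and if, on $(t-3N,t]$, all $p_j$ exceed $1/(30N)$ and $\sum_j\lambda_j^2\le30N\bar H$. By Lemma 1, a union bound, and Markov's inequality, the expected fraction of light slots is at least $3/4$.

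Fix a light $t$ and $j\in(t-2N,t]$. Inequality (15) uses only G1, and it shows that

$$\text{the }\min\{N,\lfloor R_j^2/(4\ell)\rfloor\}\text{ slots preceding }j\text{ have thresholds at least }R_j/2.\tag{23}$$

If $R_j^2>N/(4\ell)$, their squared thresholds sum to at least $N^2/(512\ell^3)>30N\bar H$. Hence $R_j^2\le N/(4\ell)$ on $(t-2N,t]$.

Let $\rho=\max_{t-N\le j\le t}R_j$. If a coordinate is not transmitted during an interval within $(t-N,t]$, its gradient sums over all subintervals have magnitude at most $2\rho$. By G2, every coordinate is therefore transmitted in each such interval of length $\lceil\ell\max\{1,4\rho^2\}\rceil\le N$. Thus,

$$\sum_{j\in(t-N,t]}k_j\gtrsim\frac{nH}{1+\rho^2},\qquad\sum_{j\in(t-N,t]}\tau_j\ge nQ\Big(\frac1{30N}\Big)\gtrsim nQ(1/H).\tag{24}$$

Averaging over $t$ completes the proof. $\square$

### 6.3 Delay of AdaSparse and LC-AdaSparse

**Theorem 1.** *Assume A3, A4, (10), and (11). For every $B\in\{2,3,\dots,\infty\}$, the rule (4) satisfies*

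$$\frac1T\sum_t\mathbb E\lambda_t^2\approx H,\qquad\bar\tau\approx D=\frac nH\min_{s_0\le r\le H}\sqrt{\frac r{s_0}}\,Q(1/r).$$

*Proof. Upper bounds.* The bound on the thresholds is (21). For the delay, suppose that $t$ is typical and $\kappa_t\le3\kappa_+$. Apply Lemma 2 with $N=H$, $s=1$, and $\rho=\lambda_{t-H}+\sqrt{\ell H}$, which is valid by (15). This gives

$$\sum_{j\in(t-H,t]}\tau_j\lesssim D\,(H+\lambda_{t-H}^2).$$

For all other $t$ the sum is at most $nH$, and by Lemmas 1 and 5 their expected fraction is at most $2/U$. Every slot except the last $H$ lies in $H$ of these blocks. Averaging over $t$ and using (21), we obtain $\bar\tau\lesssim D+n/U+nH/T\lesssim D$.

*Lower bounds.* By (21), the proof of Proposition 1 applies with some $\bar H\approx H$. An expected fraction at least $1/2$ of the slots are light, typical, and have $\kappa_t\le3\kappa_+$. Fix such a $t$. Keep $N$ and $\rho$ from that proof, and let $\bar\kappa=\kappa_t+\kappa_0/H$.

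We first bound the number of transmissions in $(t-N,t]$ from above. Divide the slots into the class $p_j>1/s_0$ and the classes $p_j\in(1/(2s),1/s]$, for $s=s_0,2s_0,4s_0,\dots\le H$. Extend the last class down to $1/(30N)$, and assign $s=s_0$ to the first class.

By A4, the prices in a class with parameter $s$ are $\gtrsim Q(1/s)$. By Lemma 2 and $\rho^2\lesssim H$, the delay of that class is $\lesssim\bar\kappa H^{3/2}/\sqrt s$. Since $\sqrt s\,Q(1/s)\ge\Psi(s_0)$ and there are at most $\ell$ classes,

$$\sum_{j\in(t-N,t]}k_j\lesssim\frac{\bar\kappa H^{3/2}}{\Psi(s_0)}=\frac{n\bar\kappa}{\kappa_0}.$$

Together with (24), this gives $\bar\kappa(1+\rho^2)\gtrsim\kappa_0H$. We already know that $\bar\kappa\lesssim\kappa_0$ and $\rho^2\lesssim H$. Using (16) and $H\ge\ell^{C_1}$, we conclude that

$$\rho^2\approx H,\qquad\kappa_j\approx\kappa_0\quad\text{on }(t-2N,t].$$

Now apply (23) at a slot where $R_j=\rho$. It gives an interval $J\subseteq(t-2N,t]$ with $|J|\approx H$, on which all thresholds are at least $\rho/2$. Averaging over $t$ already shows that $\frac1T\sum_t\mathbb E\lambda_t^2\gtrsim H$.

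In Lemma 3, take this $J$, with $\underline\lambda=\rho/2$, $\bar R^2=N/(4\ell)$, and $\underline\kappa\approx\kappa_0$. Let $s=\lceil\ell^cs_0\rceil$. For large $c$, condition (b) follows from $s_0\ge H/B^2$, and (c) follows from (9).

If (a) holds, the delay in $J$ is $\gtrsim H\kappa_0\sqrt{H/s_0}=HD$. If (a) fails, then $s_0\gtrsim H$, so $HD\lesssim nQ(1/H)$, and (24) gives the same bound on $(t-N,t]$. In either case the delay in $(t-2N,t]$ is $\gtrsim HD$. Averaging over $t$ gives $\bar\tau\gtrsim D$. $\square$

### 6.4 Near-Optimality of LC-AdaSparse

**Corollary 1.** *Assume A1–A4. Fix $n$, $M$, $B$, and $\epsilon=H\ge2\ell^{C_1}$. Let $\gamma=T^{-1/2}$ and $V=T^\mu$ with $0<\mu<1$. For all sufficiently large $T$, the rule (4) exceeds the budget in (3) by at most $1$ and achieves $\frac1T\sum_t\mathbb E\|\nabla f(\mathbf w_t)\|^2=O(T^{-1/2})$. Furthermore,*

$$\tau^\star\approx\frac nHQ(1/H),\qquad\frac{\bar\tau}{\tau^\star}\approx\frac{\Psi(s_0)}{\sqrt{s_0}\,Q(1/H)}\le\sqrt{\frac H{s_0}}\le B.\tag{25}$$

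*Proof.* Let $\Gamma$ be the left-hand side of (2), which is finite by A1 and A3. By (12), A2, and $\sum_t\xi_t\le\sum_t\|\mathbf g_t\|^2$, the mean squared threshold is at most $2\sqrt{nV}+n+(C+1)\Gamma$. Substituting into (2) gives $\Gamma\le O(T^{-1/2})+O(\Gamma/T)$, so $\Gamma=O(T^{-1/2})$. By A2, (10) then holds at every device for large $T$. Condition (11) also holds, so Theorem 1 applies. The statement about the budget follows from (21).

By (2) and A2, every feasible policy in (3) satisfies (10) for large $T$, uniformly over policies. At least half of its devices have mean squared threshold at most $2H$. Proposition 1 therefore gives the lower bound on $\tau^\star$.

For the upper bound, LC-AdaSparse with $B=2$ and budget $H-1$ is feasible, and its delay is $\lesssim nQ(1/H)/H$ by Theorem 1. The inequalities in (25) follow from $\Psi(s_0)\le\sqrt H\,Q(1/H)$ and (7). $\square$

**Corollary 2.** *In Corollary 1, suppose that $Q(p)=\Theta(p^{1/\alpha})$, as for Beta$(\alpha,\alpha)$ prices. Then, up to factors polylogarithmic in $nH$,*

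$$\frac{\bar\tau}{\tau^\star}=\begin{cases}\min\{B,\ H^{1/2},\ n^{\alpha/(\alpha+2)}\},&0<\alpha\le2,\\[2pt]\min\{B,\ H^{1/2},\ n^{1/2}\}^{2/\alpha},&\alpha\ge2.\end{cases}$$

*Proof.* Let $K=\sqrt{H/s_0}$. The constraints $s_0\ge1$ and $s_0\ge H/B^2$ read $K\le\min\{B,\sqrt H\}$.

For $\alpha\le2$, we have $\Psi(s)=\Theta(H^{1/2-1/\alpha})$. Up to constants, the second condition in (7) reads $K^{1+2/\alpha}\le n$, and the ratio in (25) is $K$.

For $\alpha\ge2$, we have $\Psi(s)=\Theta(s^{1/2-1/\alpha})$. The condition reads $K^2\le n$, and the ratio is $K^{2/\alpha}$. In both cases, the minimality of $s_0$ makes $K$ the largest permitted value, up to a constant. $\square$

**Remark 1.** The fixed threshold $\lambda=\sqrt H$ has delay $\approx n/H$. Indeed, by G1 it sends a coordinate at most once per $H/\ell$ slots, (24) gives the matching lower bound on the number of transmissions, and these transmissions are independent of the prices.

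Now suppose that the data rate $1/d$ has a finite second moment $v^2$. Markov's inequality gives $\sqrt r\,Q(1/r)\ge1/v$. For AdaSparse with $n\ge vH$, we then have $s_0=1$ and $D\ge n/(vH)$. Thus AdaSparse gains at most logarithmic factors over a fixed threshold. For Beta prices with $\alpha>2$, this is the case even though LC-AdaSparse with constant $B$ gains a factor $\tilde\Theta(H^{1/\alpha})$.

**Remark 2.** These results do not contradict [8], whose comparator inherits the error vectors of AdaSparse. They also concern growth rates only, and we have not optimized the logarithmic factors. In particular, they do not predict differences of a few percent, such as those in [8, Table 1], where AdaSparse is slightly ahead. A polynomial separation also requires prices with a wide dynamic range.

## 7 Conclusion

We have determined, up to logarithmic factors, the long-run delay of AdaSparse and LC-AdaSparse when Gaussian noise dominates the gradients. The grid of LC-AdaSparse was introduced to save computation, but it also prevents repeated shallow cuts at high prices. With a grid of constant size the algorithm is nearly optimal without knowing the channel law, whereas exact per-slot minimization can lose a polynomial factor. The analysis does not cover local gradients that remain large at a stationary point, coordinates with very different noise levels, or correlated prices. These cases remain open.

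## References

[1] R. Arora, O. Dekel, and A. Tewari. 2012. Online bandit learning against an adaptive adversary: From regret to policy regret. In *Proc. ICML*.

[2] K. J. Åström and B. Bernhardsson. 2002. Comparison of Riemann and Lebesgue sampling for first order stochastic systems. In *Proc. IEEE CDC*.

[3] J. Berestycki, É. Brunet, J. Nolen, and S. Penington. 2022. Brownian bees in the infinite swarm limit. *Ann. Probab.* 50, 6.

[4] R. A. Berry and R. G. Gallager. 2002. Communication over fading channels with delay constraints. *IEEE Trans. Inf. Theory* 48, 5.

[5] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

[6] P. Han, S. Wang, and K. K. Leung. 2020. Adaptive gradient sparsification for efficient federated learning: An online learning approach. In *Proc. IEEE ICDCS*.

[7] R. M. Łochowski. 2011. Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: Their characteristics and applications. *Stochastic Process. Appl.* 121, 2.

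[8] F. Moradi Kalarde, B. Liang, M. Dong, Y. A. Eldemerdash Ahmed, and H. T. Cheng. 2025. Adaptive sparsification for communication-efficient distributed learning. In *Proc. ACM MobiHoc*.

[9] A. Sahu, A. Dutta, A. M. Abdelmoniem, T. Banerjee, M. Canini, and P. Kalnis. 2021. Rethinking gradient sparsification as total error minimization. In *Proc. NeurIPS*.

[10] S. U. Stich, J.-B. Cordonnier, and M. Jaggi. 2018. Sparsified SGD with memory. In *Proc. NeurIPS*.

[11] D. Berg Thomsen, A. Taylor, and A. Dieuleveut. 2026. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.

[12] H. Usami. 2026. The cost of missed states: Online tracking with current-observation resets. arXiv:2610.30505.
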